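# A large margin on positive examples randomizes the Gaussian λ-SVM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The λ-SVM of Rodriguez-Lujan and Huerta minimizes a multiclass hinge loss that stays classification calibrated however large the margin λ of the positive points is. We ask what the trained machine predicts when λ grows with the sample size $N$. Take a fixed Gaussian kernel, margin $N^a$ and cost $N^b$ with $0<a<b$. For two classes we find the exact limit for every nondegenerate distribution with an input density and some easy examples: a class of probability $p\in(1/3,2/3)$ is predicted with local frequency $3p-1$. The risk therefore converges to an explicit value, up to $1/24$ above the Bayes risk. With three or more classes, the most probable class can disappear from the predictions, and the machine can be worse than random guessing. For separated clusters, the transition occurs when $\log\lambda$ is of order $\log N/\log\log N$. In contrast, Matérn kernels of integer Sobolev order remain consistent under polynomially growing margins.

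**MSC 2020 subject classifications:** 62H30, 68T10.

**Keywords and phrases:** Multiclass classification, Bayes consistency, variable margin, Support Vector Machine, Gaussian kernel, Matérn kernel, Remez inequality.

## 1. Introduction

The usual statistical justification of a Support Vector Machine (SVM) has two parts. Classification calibration ensures that a small surrogate risk gives a small classification error [2, 19, 21]. A universal kernel with suitable regularization ensures that the surrogate risk becomes small [17]. In multiclass problems the first part is delicate, and it has motivated the hinge losses of Lee et al. [12] and of Liu and Yuan [13].

Rodriguez-Lujan and Huerta [15] added a parameter λ, the margin required of the positive points of a class. They proved that with $L$ classes the loss is calibrated for every $\lambda>(L-2)/2$. They also found that training is fastest for $\lambda\gg L-1$, and they recommended this range. Their experiments reach $\lambda=10^4$ on datasets of about $4{,}000$ to $50{,}000$ points, so the margin can be as large as the sample. The two-part argument keeps the loss fixed as the sample grows, and it does not describe this situation.

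We therefore ask what the λ-SVM learns when the margin grows too. The answer depends on the kernel, although all the kernels considered are universal. Our contributions are the following.

- **An exact limit for two classes.** With the Gaussian kernel, any positive mass of easy examples makes the machine behave like a biased coin on all the hard examples. We compute the bias and the limiting risk, and we bound the prediction frequencies for any $L$ (Theorem 3).
- **Disappearance of a class.** For $L\ge3$, a class whose probability stays in an explicit band is asymptotically never predicted, even where it is the Bayes class (Theorem 4).
- **The location of the transition.** For separated clusters, our growth condition on $\log\lambda$ is optimal in order (Proposition 5). With a fixed margin, the required sample size is $\lambda^{\Theta(\log\log\lambda)}$ (Corollary 7).
- **Kernels that tolerate large margins.** Matérn kernels of integer order give consistency with no smoothness assumption on the class probabilities (Theorem 6).

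Section 2 sets up the problem. Section 3 describes the conditional risk and discusses related results. Sections 4 and 5 state the negative and positive results, Section 6 evaluates them on examples, and Section 7 concludes. The detailed proofs are in Appendices A–C.

## 2. Bayes consistency for λ-SVMs

Let $P$ be a distribution on $\mathcal X\times\{1,\dots,L\}$, where $\mathcal X=[-1,1]^M$ and $L\ge2$. Write $P_X$ for its marginal and $P_j(x)$ for the class probabilities, the largest and smallest of which are $P_{\max}(x)$ and $P_{\min}(x)$. Let $\mathbb R^L_0$ be the space of vectors whose coordinates sum to zero. The loss of [15] is

$$\Psi_y(t)=[\lambda-t_y]_++\sum_{j\ne y}[1+t_j]_+,\qquad t\in\mathbb R^L_0. \tag{1}$$

**We assume $\lambda\ge L-1$ throughout.** Then $\Psi_y(0)\le2\lambda$. Also, $\Psi_y$ is 1-Lipschitz for the $\ell^1$ norm $|\cdot|_1$. We write $|\cdot|$ for the Euclidean norm.

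Let $K$ be a continuous kernel on $\mathbb R^M$ with $K(x,x)=1$ and reproducing kernel Hilbert space $H$. Put $\mathcal H=\{f\in H^L:\sum_jf_j=0\}$, with $\|f\|^2=\sum_j\|f_j\|_H^2$, so that $|f(x)|\le\|f\|$. We assume that $K$ is universal on $\mathcal X$, which makes $\mathcal H$ dense in $L^1(P_X;\mathbb R^L_0)$.

Given $N$ independent examples from $P$, the λ-SVM is

$$\hat f=\arg\min_{f\in\mathcal H}\ \frac{\|f\|^2}{2C}+\tilde R_\Psi(f),\qquad \tilde R_\Psi(f)=\frac1N\sum_{i=1}^N\Psi_{y_i}(f(x_i)). \tag{2}$$

This is Problem (14)–(16) of [15] with cost $C/N$ per slack variable. Indeed, centering the hyperplanes in that problem preserves the decision functions and does not increase the norm. Comparison with $f=0$ gives

$$\|\hat f\|\le2\sqrt{C\lambda}. \tag{3}$$

The prediction is $\hat\phi(x)=\arg\max_j\hat f_j(x)$, with any rule for ties. We denote the misclassification risk by $R$ and the Ψ-risk by $R_\Psi$. Their infima over measurable functions are $R^*$ and $R_\Psi^*$. The parameters $\lambda=\lambda_N$ and $C=C_N$ may depend on $N$, while the kernel is fixed. The machine is *consistent* if $R(\hat f)\to R^*$ in probability. Statements about $\hat f(X)$ refer to the joint law of the sample and an independent test point $X$. All our limit statements also hold along subsequences of sample sizes, with the same proofs.

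We use one standard stability bound. For a convex ρ-Lipschitz loss and regularizer $\alpha\|f\|^2$, the expected gap between the risk and the empirical risk of the regularized minimizer is at most $2\rho^2/(\alpha N)$ [16, Corollary 13.6]. Here $\rho^2=L$ and $\alpha=1/(2C)$. With $J(f)=\|f\|^2/(2C)+R_\Psi(f)$, it follows that

$$\mathbb E\,J(\hat f)\le\inf_{\mathcal H}J+4LC/N. \tag{4}$$

## 3. Easy and hard points

**Definition 1.** *The sets of easy and hard points are*

$$\mathcal A=\{x:2P_{\max}(x)-P_{\min}(x)>1\},\qquad\mathcal B=\{x:2P_{\max}(x)-P_{\min}(x)<1\}.$$

*The distribution $P$ is regular if $P_X$ has a Lebesgue density, $P_X(\mathcal A\cup\mathcal B)=1$, and the Bayes class is unique almost surely.*

For two classes, the hard points are those with $1/3<P_1(x)<2/3$.

Let $\ell_x(t)=\sum_yP_y(x)\Psi_y(t)$ and $\mathcal E_x(t)=\ell_x(t)-\min_{\mathbb R_0^L}\ell_x$. The two types of minimizer below were found in [15, Lemma 8]. We need a quantitative form that is uniform in λ.

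**Property 2.** *Let $x\in\mathcal A\cup\mathcal B$ have class probabilities $p_1>p_2\ge\dots\ge p_L$. There is $\kappa(x)>0$, independent of λ, with the following properties. If $x\in\mathcal B$, then $t^*(x)=(L-1,-1,\dots,-1)$ minimizes $\ell_x$, and*

$$\mathcal E_x(t)\ge\kappa(x)\,|t-t^*(x)|. \tag{5}$$

*If $x\in\mathcal A$, then $t^*(x)=(\lambda,-1,\dots,-1,L-2-\lambda)$ minimizes $\ell_x$, and*

$$\mathcal E_x(t)\ge\kappa(x)\Big([\lambda-t_1]_++\sum_{j\ge2}[1+t_j]_+\Big). \tag{6}$$

*In both cases, $\mathcal E_x(t)\ge p_1-p_k$ whenever $t_k=\max_jt_j$.*

*Proof.* Put $\mu=\min\{2p_1-1,p_L\}$ and

$$h_j(u)=p_j[\lambda-u]_++(1-p_j)[1+u]_++\mu u.$$

Then $\ell_x(t)=\sum_jh_j(t_j)$ on $\mathbb R^L_0$. On the three intervals determined by $-1$ and λ, the slopes of $h_j$ are $\mu-p_j$, $\mu+1-2p_j$ and $\mu+1-p_j$.

CASE I: $x\in\mathcal B$. The function $h_1$ is minimal on $[-1,\lambda]$. For $j\ge2$, the slope of $h_j$ is at most $\mu-p_L<0$ to the left of $-1$, and at least $2(p_1-p_j)$ to the right. Since $|t-t^*|\le2\sum_{j\ge2}|t_j+1|$, this gives (5).

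CASE II: $x\in\mathcal A$. The function $h_1$ is minimal at λ, with left slope $p_L+1-2p_1<0$. For $j\ge2$, the function $h_j$ is minimal at $-1$, with right slope at least $1-2p_j\ge p_1-p_j$. Moreover, $h_L$ is constant on $(-\infty,-1]$. This gives (6).

Finally, a maximal coordinate satisfies $t_k\ge0$. For $k\ne1$ we get $\mathcal E_x(t)\ge h_k(0)-h_k(-1)\ge p_1-p_k$. □

For regular $P$, integration yields

$$R(f)-R^*\le R_\Psi(f)-R^*_\Psi\qquad\text{for every }\lambda\ge L-1. \tag{7}$$

Thus the calibration inequality does not deteriorate as the margin grows. Note also that $t^*(x)=\lambda g_1(x)+g_0(x)$, where $g_0,g_1$ are bounded measurable $\mathbb R^L_0$-valued functions independent of λ.

### 3.1. Connection with other consistency results

For fixed λ, Eqs. (4) and (7) give consistency when $C\to\infty$ and $C=o(N)$, in agreement with [17, 19, 21]. Kwon and Zou [11] obtain a consistent classifier from a fixed loss that rewards large margins without bound. Long and Servedio [14] show that a calibrated loss can fail over a restricted class of scoring functions. In our setting the class is dense, and the estimation term in (4) may vanish. We know of no earlier analysis of the λ-SVM with a growing margin.

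Our limit has the form of Cover and Hart's limit for the nearest neighbor rule [7], with frequency $3p-1$ in place of $p$. Its proof adapts the sign-counting argument behind the quantile property of regression quantiles [9]. The rigidity of smooth kernels has been studied by Belkin [3] and, for conditional variances and numerical conditioning, by Karvonen and Oates [8]. Here it determines an exact classification risk. The proof of Theorem 6 adapts to random samples the local energy method for variational problems with an absolute-value term, as in Bernis [4].

## 4. The limit of the Gaussian λ-SVM

In this section $K(x,x')=e^{-\gamma|x-x'|^2}$ with $\gamma>0$. Put $m_N=\log C_N/\log\log C_N$, and assume

$$\frac{\lambda_N}{C_N}\to0,\qquad\frac{(\log C_N)^{M+1}}N\to0,\qquad\frac{\log\lambda_N}{m_N}\to\infty. \tag{8}$$

The first condition makes the regularization negligible on the scale of the margin, and the second prevents overfitting. The third says that the margin is large. All three hold for $\lambda_N=N^a$ and $C_N=N^b$ with $0<a<b$.

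On $\mathcal B$, define

$$q_k(x)=\frac{(1-P_k(x))^{-1}}{\sum_j(1-P_j(x))^{-1}},\qquad\pi_k(x)=(2L-1)q_k(x)-1.$$

**Theorem 3.** *Let $P$ be regular with $P_X(\mathcal A)>0$, and assume (8).*

*i) The probability that $X\in\mathcal A$ and $\hat\phi(X)$ is not the Bayes class tends to zero.*

*ii) For every class $k$ and every measurable $\omega:\mathcal X\to[0,1]$,*

$$\int_{\mathcal B}\omega\,\mathbb I_{[\hat\phi=k]}\,dP_X\le\int_{\mathcal B}\omega\,\pi_k\,dP_X+o_P(1). \tag{9}$$

*iii) If $L=2$, then $\pi_k=3P_k-1$ and (9) holds with equality. With $\tau=|P_1(X)-1/2|$,*

$$R(\hat f)\longrightarrow R^*+\mathbb E\big[\tau\,[1-6\tau]_+\big]\qquad\text{in probability}. \tag{10}$$

*Proof.* Appendix A gives the full argument, which has three steps. First, the easy points force some decision function to reach size λ. Second, that function is essentially a weighted polynomial of degree $O(m_N)$, so the Remez inequality prevents it from staying bounded on a set of appreciable volume. On $\mathcal B$ the decision vector is thus much larger than $1$ and much smaller than λ. Third, in that range the slopes of the loss depend only on the signs of the decision functions. Optimality makes the slopes balance on average, and this constrains the frequencies of the signs. □

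The frequencies in iii) do not depend on the mass or the location of $\mathcal A$. The excess risk in (10) is positive whenever $P_X(\mathcal B)>0$. Its integrand has maximum $1/24$, at $\tau=1/12$. For general $L$, the bound $\pi_k$ tends to $1-1/L$ as the class probabilities approach uniformity. Hence (9) implies inconsistency whenever they are sufficiently close to uniform on a set of positive mass.

With three or more classes, a stronger failure occurs.

**Theorem 4.** *Under the assumptions of Theorem 3, let $L\ge3$ and $C_N=O(N)$. Suppose that a class $k$ satisfies*

$$\frac{P_{\max}(x)}L<P_k(x)<\frac2{2L-1}\qquad\text{for }P_X\text{-almost every }x. \tag{11}$$

*Then the probability that $\hat\phi(X)=k$ tends to zero. For every $L\ge3$ there is a regular distribution for which $R(\hat f)$ converges in probability to a value larger than $1-1/L$.*

*Proof.* We project $\hat f$ onto the subspace where $f_k=0$. This does not increase its norm. Under (11), it lowers the conditional risk by a positive multiple of $|\hat f_k|$, up to an additive constant. So $\hat f_k$ stays bounded while the largest decision function diverges. The computation and the example are at the end of Appendix A. □

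## 5. Consistency domain

Call $P$ *separated* if $P_X$ is carried by finitely many disjoint compact sets, on each of which $g_0$ and $g_1$ can be taken constant. This holds, for example, if the class probabilities are constant on each set.

**Proposition 5.** *Let $P$ be regular, $C_N\to\infty$ and $C_N=o(N)$. The λ-SVM is consistent in each of the following cases.*

*i) $P_X(\mathcal A)=0$, with arbitrary $\lambda_N$.*

*ii) $P$ is separated, $K$ is Gaussian, and $\log\lambda_N\le c\,m_N$, where $c>0$ depends only on $P$ and γ.*

*iii) $P$ is separated, $H\supset C_c^\infty(\mathbb R^M)$, and $\lambda_N^2/C_N\to0$.*

The proof is in Appendix B. Part i) shows that the easy examples are the cause of the failure in Theorem 3. Part ii) shows that $m_N$ is the correct order in (8).

For $M\ge3$, part iii) covers the kernel used in the experiments of [15]. That kernel is a Gaussian multiplied by $[1-|x-x'|/D]_+^{\lfloor M/2\rfloor+1}$. The Hilbert space of the second factor is the Sobolev space of order $(M+1)/2$ [20, Theorem 10.35], and the space of a product kernel contains all products of elements of the two spaces [1]. It therefore contains $h=e^{-\gamma|x|^2}\cdot e^{\gamma|x|^2}h$ for every $h\in C_c^\infty$.

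For Matérn kernels, separation is unnecessary. The Matérn kernel of order $s>M/2$ is the stationary kernel whose Fourier transform is proportional to $(\theta^2+|\xi|^2)^{-s}$, with $\theta>0$. Integer orders include the Laplace kernel in odd dimensions.

**Theorem 6.** *Let $K$ be a Matérn kernel of integer order $s>M/2$, and let $P$ be regular. If $\lambda_N/C_N\to0$ and $C_N=o(N^{2s/M})$, then the λ-SVM is consistent. Moreover, $\hat f(x)\to t^*(x)$ in probability for $P_X$-almost every $x\in\mathcal B$.*

*Proof.* Around a typical hard point, we show that the bound $|\hat f-t^*|\le\varepsilon Cr^{2s}$ on a cube of radius $r$ implies the corresponding bound at radius $r/2$. It holds at a fixed radius by (3), and iteration reaches a radius with $Cr^{2s}<1$. Appendix C has the details. □

These results also describe a large margin that is held fixed.

**Corollary 7.** *Let $L=2$ and $C_N=N^b$ with $0<b<1$. Let $P$ be regular and separated, with $P_X(\mathcal A),P_X(\mathcal B)>0$. Fix $\varepsilon>0$ smaller than the excess risk in (10). For fixed λ, let $N(\lambda)$ be the least $n$ such that $\mathbb ER(\hat f)\le R^*+\varepsilon$ for all $N\ge n$. As $\lambda\to\infty$,*

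$$\log N(\lambda)\asymp\log\lambda\,\log\log\lambda$$

*for the Gaussian kernel, whereas $N(\lambda)=O(\lambda^{1/b})$ for the kernels of Theorem 6.*

*Proof.* Suppose $\log N(\lambda_i)=o(\log\lambda_i\log\log\lambda_i)$ for some $\lambda_i\to\infty$. The sample sizes $N_i=\max\{N(\lambda_i),\lceil\lambda_i^{2/b}\rceil\}$ then satisfy (8), which contradicts (10).

If the Gaussian upper bound fails, there are pairs $(\lambda_i,N_i)$ with expected excess risk above ε, $\lambda_i\to\infty$, and $\log N_i/(\log\lambda_i\log\log\lambda_i)\to\infty$. Then $\log\lambda_i=o(m_{N_i})$, which contradicts Proposition 5 ii). If the Matérn bound fails, there are pairs with expected excess risk above ε and $\lambda_i/N_i^b\to0$, which contradicts Theorem 6. □

## 6. Examples

Take $\lambda_N=N^{1/4}$ and $C_N=N^{3/4}$. Let $P_X$ be a mixture of uniform distributions on two disjoint closed cubes, a hard one of mass $0.99$ and an easy one of mass $0.01$. Table 1 lists limits computed from Theorems 3 and 4. They are not simulation results.

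TABLE 1. *Limiting error rates (%).*

| Hard cube | Easy cube | Bayes risk | Gaussian λ-SVM | Random guess |
|---|---|---|---|---|
| $(7/12,\ 5/12)$ | $(1,\ 0)$ | 41.25 | 45.38 | 50.00 |
| $(0.55,\ 0.45)$ | $(1,\ 0)$ | 44.55 | 48.02 | 50.00 |
| $(0.305,\ 0.39,\ 0.305)$ | $(2/3,\ 1/3,\ 0)$ | 60.72 | 69.14 | 66.67 |

In the first two rows the Bayes rule is constant, and the easy examples are noiseless examples of the Bayes class. In every row, deleting the easy cube makes the Gaussian machine consistent. So does replacing the kernel by one from Theorem 6 or, for $M\ge3$, by that of [15].

## 7. Conclusions

Calibration allows an unlimited margin on positive examples, but the Gaussian kernel does not. The conditional minimizer has size λ at easy points and size one at hard points. A function of moderate Gaussian norm cannot have both sizes on sets of substantial volume, and the resulting oscillation decides the predicted labels. This supports the decision in [15] to avoid the plain Gaussian kernel. Nonzero tails, the reason given there, do not by themselves produce this failure, since Matérn kernels have them too.

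Our results are asymptotic and concern a fixed kernel width. We have not determined the constant in the transition, or the exact prediction frequencies for general distributions with $L\ge3$. Theorem 6 is proved only for integer orders.

## Appendix A: Detailed proofs of Theorems 3 and 4

We use three published facts.

**(F1)** The unit ball of $H$ has ε-entropy $O(\log^{M+1}(1/\varepsilon))$ in the supremum norm on $\mathcal X$ for the Gaussian kernel [10]. For the Matérn kernel of order $s$, the entropy is $O(\varepsilon^{-M/s})$ [5].

**(F2)** The functions $\sqrt{(2\gamma)^{|\beta|}/\beta!}\;x^\beta e^{-\gamma|x|^2}$, indexed by multi-indices β, form an orthonormal basis of the Gaussian space [18].

**(F3)** If $q$ is a polynomial of degree at most $n$, and $E\subset\mathcal X$ has volume at least $\delta\operatorname{vol}(\mathcal X)$, then $\sup_{\mathcal X}|q|\le(4M/\delta)^n\sup_E|q|$. This is the Remez inequality of Brudnyi and Ganzburg [6].

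Fact (F1) gives the following *uniform law*. Let the functions $G_N(x,y,t)$ be bounded and Lipschitz in $t$, with constants independent of $N$. Then the difference between the empirical mean of $G_N(x,y,f(x))$ and its expectation is $o_P(1)$, uniformly over $\|f\|\le2C$ under (8), and uniformly over $\|f\|\le2\sqrt C$ under the assumptions of Theorem 6. Indeed, each ball has an ε-net of size $e^{o(N)}$ for every fixed ε, so Hoeffding's inequality and a union bound apply.

Theorem 3 follows from Lemmas 8–10.

**Lemma 8.** *Under the assumptions of Theorem 3 or Theorem 6, $\mathcal E_X(\hat f(X))/\lambda\to0$ in probability. Consequently, the probability that $X\in\mathcal A$ and $\hat\phi(X)$ is not the Bayes class tends to zero.*

*Proof.* Fix $\varepsilon>0$. Choose $f^0,f^1\in\mathcal H$ with $\int|f^i-g_i|_1\,dP_X\le\varepsilon$, and put $f^\circ=\lambda f^1+f^0$. Then

$$R_\Psi(f^\circ)\le R^*_\Psi+2\lambda\varepsilon,\qquad\frac{\|f^\circ\|^2}{2C\lambda}=O(\lambda/C)\to0.$$

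The variables $\Psi_{y_i}(f^\circ(x_i))/\lambda$ are uniformly bounded. Comparing $\hat f$ with $f^\circ$ in (2) therefore gives

$$\tilde R_\Psi(\hat f)/\lambda\le R_\Psi^*/\lambda+2\varepsilon+o_P(1).$$

Fix $T>0$, and apply the uniform law to $G_N(x,y,t)=\min\{\Psi_y(\lambda t)/\lambda,T\}$ at the function $\hat f/\lambda$, whose norm is at most $2\sqrt C$. We obtain

$$\int\sum_yP_y(x)\min\{\Psi_y(\hat f(x))/\lambda,\,T\}\,dP_X\le R^*_\Psi/\lambda+2\varepsilon+o_P(1).$$

The integrand is at least $\min\{\ell_x(\hat f(x))/\lambda,3\}$ unless some $P_y(x)$ lies in $(0,3/T)$. The mass $\delta_T$ of these exceptional points tends to zero as $T\to\infty$. Since $\min\ell_x\le\ell_x(0)\le2\lambda$, subtracting $R_\Psi^*/\lambda$ gives

$$\int\min\{\mathcal E_x(\hat f(x))/\lambda,\,1\}\,dP_X\le2\varepsilon+3\delta_T+o_P(1).$$

As ε and $T$ are arbitrary, the first claim follows.

If $x\in\mathcal A$ and $\mathcal E_x(\hat f(x))<\kappa(x)\lambda/2$, then by (6) the decision function of the Bayes class exceeds $\lambda/2$ and all the others are below $\lambda/2$. This proves the second claim. □

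**Lemma 9.** *Under the assumptions of Theorem 3, $\max_j|\hat f_j(X)|\to\infty$ in probability.*

*Proof.* Since $P_X(\mathcal A)>0$, the end of the previous proof shows that, with probability tending to one, some $h=\hat f_j/\lambda$ satisfies $\sup_{\mathcal X}|h|\ge1/2$. By (3), $\|h\|_H\le C$ for large $N$.

Let $n=\lceil4m_N\rceil$, so that $n\log n=(4+o(1))\log C$. Expand $e^{\gamma|x|^2}h(x)$ using (F2), and let $q$ be the part of degree at most $n$. For $x\in\mathcal X$, the Cauchy–Schwarz inequality gives

$$\big|e^{\gamma|x|^2}h(x)-q(x)\big|\le C\Big(\sum_{l>n}\frac{(2\gamma M)^l}{l!}\Big)^{1/2}=C^{-1+o(1)}.$$

For large $N$ this is at most $C^{-1/2}$, and so $\sup_{\mathcal X}|q|\ge1/4$.

Fix $T,\delta>0$. If $\{x\in\mathcal X:|\hat f_j(x)|\le T\}$ had volume at least $\delta\operatorname{vol}(\mathcal X)$, then (F3) would give

$$\frac14\le\Big(\frac{4M}\delta\Big)^n\Big(\frac{e^{\gamma M}T}\lambda+C^{-1/2}\Big).$$

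The right side tends to zero, because $n=o(\log\lambda)$ and $n=o(\log C)$. Hence the volume of $\{x\in\mathcal X:\max_j|\hat f_j(x)|\le T\}$ tends to zero in probability. By absolute continuity, so does its $P_X$-mass. □

**Lemma 10.** *Under the assumptions of Theorem 3, every bounded measurable $\varphi:\mathcal X\to\mathbb R^L_0$ satisfies*

$$R_\Psi(\hat f+\varphi)-R_\Psi(\hat f)\ge-o_P(1).$$

*Proof.* First let $\varphi\in\mathcal H$. Optimality and (3) give

$$\tilde R_\Psi(\hat f+\varphi)-\tilde R_\Psi(\hat f)\ge-2\sqrt{\lambda/C}\,\|\varphi\|-\frac{\|\varphi\|^2}{2C}=-o(1).$$

The functions $G_N(x,y,t)=\Psi_y(t+\varphi(x))-\Psi_y(t)$ are bounded and Lipschitz in $t$, uniformly in λ. Since $\|\hat f\|\le2C$ for large $N$, the uniform law gives the claim.

Replacing φ by $\varphi'$ changes $R_\Psi(\hat f+\varphi)$ by at most $\int|\varphi-\varphi'|_1\,dP_X$. The general case therefore follows by density. □

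**Proof of Theorem 3.** Part i) is contained in Lemma 8. For ii), set $\varphi=0$ outside $\mathcal B$, and on $\mathcal B$ set

$$\varphi_j=\omega\,\frac{q_k-\mathbb I_{[j=k]}}{1-P_j}.$$

The definition of $q_k$ gives $\sum_j\varphi_j=0$. On $\mathcal B$ we have $P_{\max}<(1+1/L)/2\le3/4$, so $|\varphi_j|\le4$.

Call $x\in\mathcal B$ *typical* if $t=\hat f(x)$ satisfies

$$5L\le\max_j|t_j|\le\lambda-4.$$

The other points of $\mathcal B$ have mass $o_P(1)$. For the lower bound this is Lemma 9. For the upper bound it follows from Lemma 8, Eq. (5) and $\lambda\to\infty$.

At a typical point, choose $\sigma_j\in[0,1]$ with

$$[1+t_j+\varphi_j]_+-[1+t_j]_+=\sigma_j\varphi_j.$$

Because $\sum_jt_j=0$, we have $\max_jt_j\ge5$ and $\min_jt_j\le-5$. We may therefore take $\sigma_j=1$ for the predicted class and $\sigma_j=0$ for at least one class. Thus $\sigma_k\ge\mathbb I_{[\hat\phi(x)=k]}$ and $\sum_j\sigma_j\le L-1$.

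Both $t_j$ and $t_j+\varphi_j$ are at most λ. Using $\sum_j\varphi_j=0$ in the second line, we get

$$\begin{aligned}\ell_x(t+\varphi)-\ell_x(t)&=\sum_j\big(-P_j+(1-P_j)\sigma_j\big)\varphi_j\\&=\sum_j(1-P_j)(1+\sigma_j)\varphi_j\\&=\omega\Big(q_k\big(L+\textstyle\sum_j\sigma_j\big)-1-\sigma_k\Big)\\&\le\omega\big(\pi_k-\mathbb I_{[\hat\phi(x)=k]}\big).\end{aligned}$$

The first and last expressions are bounded on all of $\mathcal B$, uniformly in $N$. Integrating and applying Lemma 10 proves (9).

For $L=2$ we have $q_k=P_k$, so $\pi_k=3P_k-1$ and $\pi_1+\pi_2=1$. The upper bound (9) for one class is then the matching lower bound for the other. On $\mathcal B$, the less probable class is thus predicted with frequency $1/2-3\tau$, and each such prediction adds $2\tau$ to the conditional risk. Taking $\omega=|2P_1-1|\,\mathbb I_{[P_k<1/2]}$ for $k=1,2$ and using i) gives (10). □

**Proof of Theorem 4.** Let $d\in\mathbb R^L_0$ have $d_k=1$ and $d_j=-1/(L-1)$ for $j\ne k$. For $t\in\mathbb R_0^L$, put $\Pi t=t-t_kd$. Then $(\Pi t)_k=0$ and $\Pi t\cdot d=0$. So Π is an orthogonal projection, and $\|\Pi f\|\le\|f\|$ on $\mathcal H$.

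Fix $x$ satisfying (11), write $p_j=P_j(x)$, and define

$$\bar\ell(t)=\sum_j\big(p_j[\lambda-t_j]_++(1-p_j)[t_j]_+\big).$$

Then $0\le\ell_x-\bar\ell\le L-1$. Every subgradient ξ of $\bar\ell$, as a function on $\mathbb R^L$, at the point $\Pi t$ satisfies $-p_j\le\xi_j\le1-p_j$ and

$$\bar\ell(t)-\bar\ell(\Pi t)\ge t_k\,\xi\cdot d.$$

The coordinates of $\Pi t$ other than the $k$-th sum to zero, so one of them is nonpositive and one is nonnegative.

CASE I: $t_k\ge0$. Choose $\xi_k=1-2p_k$, and choose $\xi_i=-p_i$ for some $i\ne k$ with $(\Pi t)_i\le0$. Then $\sum_{j\ne k}\xi_j\le L-3+p_k$, and

$$\xi\cdot d\ge\frac{2-(2L-1)p_k}{L-1}.$$

CASE II: $t_k<0$. Choose $\xi_k=-p_k$, and choose $\xi_i\ge1-2p_i$ for some $i\ne k$ with $(\Pi t)_i\ge0$. Then $\sum_{j\ne k}\xi_j\ge p_k-p_i$, and

$$-\xi\cdot d\ge\frac{Lp_k-P_{\max}(x)}{L-1}.$$

Let $\kappa'(x)$ be the smaller of these two bounds. It is positive by (11) and independent of λ. We have shown that

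$$\ell_x(t)-\ell_x(\Pi t)\ge\kappa'(x)|t_k|-(L-1).$$

Combining this with (4) gives

$$\mathbb E\big[\kappa'(X)|\hat f_k(X)|\big]\le L-1+\mathbb E\big[J(\hat f)-J(\Pi\hat f)\big]\le L-1+4LC/N=O(1).$$

Hence $\hat f_k(X)$ is bounded in probability. By Lemma 9 and the sum-to-zero constraint, $\max_j\hat f_j(X)\to\infty$ in probability. So the probability of predicting $k$ tends to zero.

For the last claim, let $P_X$ be uniform and fix $p\in(1/L,\,2/(2L-1))$. On a set of mass δ, give class $k$ probability $1/L$ and one other class probability $1-1/L$. These points are easy because $L\ge3$. Elsewhere, give class $k$ probability $p$ and every other class probability $(1-p)/(L-1)$. These points are hard because $2p<1$. The distribution is regular and satisfies (11). By the first claim and Theorem 3 i),

$$R(\hat f)\to(1-\delta)\Big(1-\frac{1-p}{L-1}\Big)+\frac\delta L.$$

Since $p>1/L$, the limit exceeds $1-1/L$ for small δ. □

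## Appendix B: Detailed proof of Proposition 5

By (4), (7) and the Lipschitz property, it suffices to find $f^\circ_N\in\mathcal H$ with

$$\|f^\circ_N\|^2/C_N\to0\qquad\text{and}\qquad\int|f^\circ_N-t^*|_1\,dP_X\to0. \tag{12}$$

CASE i). Here $t^*=g_0$ almost surely, which does not depend on λ. Density and $C_N\to\infty$ give (12).

In the other two cases, let $S_1,S_2,\dots$ be the finitely many compact sets, and let $t^i=O(\lambda)$ be the value of $t^*$ on $S_i$. We take $f^\circ_N=\sum_it^ih_i$ for suitable $h_i\in H$.

CASE iii). Choose $h_i\in C_c^\infty$ equal to $1$ on $S_i$ and to $0$ on the other sets. Then $f^\circ_N=t^*$ almost surely and $\|f_N^\circ\|=O(\lambda)$, which gives (12).

CASE ii). By the Weierstrass theorem, there is a polynomial $u_i$ with values in $[3/4,1]$ on $S_i$ and in $[0,1/4]$ on the other sets. Using the usual majority-vote amplification, put

$$h_i(x)=\Big(\sum_{n/2<l\le n}\binom nlu_i(x)^l(1-u_i(x))^{n-l}\Big)\Big(e^{-\gamma|x|^2}\sum_{l=0}^n\frac{(\gamma|x|^2)^l}{l!}\Big).$$

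On the union of the compact sets, the first factor lies in $[0,1]$ and is within $e^{-n/8}$ of $\mathbb I_{S_i}$, by Hoeffding's inequality. The second factor is within $(\gamma M)^{n+1}/(n+1)!$ of $1$. So $|h_i-\mathbb I_{S_i}|\le2e^{-n/8}$ there, for large $n$.

The polynomial $e^{\gamma|x|^2}h_i$ has degree $O(n)$, and the absolute values of its coefficients sum to at most $e^{O(n)}$. By (F2), there is $c_1\ge1$ with $\|h_i\|_H\le e^{c_1n\log n}$ for all $i$ and all large $n$.

Take $n=\lfloor m_N/(4c_1)\rfloor$ and $c=1/(64c_1)$. Then $\|h_i\|_H\le C^{1/4}$ and $\lambda=C^{o(1)}$, which gives the first limit in (12). The second holds because $\lambda e^{-n/8}=O(e^{-c\,m_N})$. □

## Appendix C: Detailed proof of Theorem 6

Lemma 8 handles the easy points. By dominated convergence, it remains to prove the pointwise statement on $\mathcal B$.

Since $s$ is an integer, $H$ is the Sobolev space $H^s(\mathbb R^M)$, with inner product

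$$\langle f,g\rangle_H=\sum_{|\beta|\le s}w_\beta\int\partial^\beta f\,\partial^\beta g,\qquad w_\beta>0.$$

Let $p_X$ be the density of $P_X$. Fix $x_0\in\mathcal B$ such that $p_X(x_0)>0$, the Bayes class at $x_0$ is unique, and $x_0$ is a Lebesgue point of every $p_XP_y$. Almost every hard point qualifies. Write $t^*=t^*(x_0)$ and $b_y=p_X(x_0)P_y(x_0)$.

Let $Q=[-1,1]^M$. For $0<r\le1$, define the rescaled error and the rescaled empirical measures

$$W_r(z)=\frac{\hat f(x_0+rz)-t^*}{Cr^{2s}},\qquad\nu_{y,r}=\frac1{Nr^M}\sum_{i:\,y_i=y}\delta_{(x_i-x_0)/r}.$$

Let $\|F\|_{1/2}$ be the sum of the supremum norm and the $1/2$-Hölder seminorm of $F$ on $Q$. The local sampling error is

$$\Delta(r)=\sum_y\sup_{\|F\|_{1/2}\le1}\Big|\int_QF\,d\nu_{y,r}-b_y\int_QF\,dz\Big|.$$

**Lemma 11.** *There is $\varepsilon_0>0$, independent of $r$, $N$, λ and the sample, such that the following holds for $1/C\le\varepsilon\le\varepsilon_0$. If $\sup_Q|W_r|\le\varepsilon$ and $\Delta(r)\le\varepsilon$, then $\sup_Q|W_{r/2}|\le\varepsilon$.*

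*Proof.* All constants in this proof depend only on $K$, $M$, $L$, $P$ and $x_0$. Write $W=W_r$ and $a=Cr^{2s}$. Fix a smooth function $0\le\chi\le1$, supported in the interior of $Q$ and equal to $1$ on $Q/2$. Put $\zeta=\chi^{2s}$ and $V=\chi^sW$.

*Step 1: the optimality condition.* The function $\varphi(x)=\zeta((x-x_0)/r)(\hat f(x)-t^*)$ belongs to $\mathcal H$. Compare $\hat f$ with $\hat f-u\varphi$ in (2), use the convexity of $\Psi_y$, and let $u\downarrow0$. This gives

$$\frac1C\langle\hat f,\varphi\rangle+\frac1N\sum_i\zeta\Big(\frac{x_i-x_0}r\Big)\big(\Psi_{y_i}(\hat f(x_i))-\Psi_{y_i}(t^*)\big)\le0.$$

Changing variables and dividing by $ar^M$, we obtain

$$\sum_{|\beta|\le s}w_\beta r^{2s-2|\beta|}\int\partial^\beta W\cdot\partial^\beta(\zeta W)+\frac{w_0}C\int\zeta\,t^*\cdot W+\sum_y\int F_y\,d\nu_{y,r}\le0, \tag{13}$$

where $F_y=\zeta\,\big(\Psi_y(t^*+aW)-\Psi_y(t^*)\big)/a$. The middle term is $O(\varepsilon/C)=O(\varepsilon^2)$.

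*Step 2: the regularization term.* Put $I_k=\|\chi^k\nabla^kW\|_{L^2(Q)}$ for $0\le k\le s$, so that $I_0\lesssim\varepsilon$. For $1\le k<s$, integration by parts gives

$$I_k^2\lesssim I_{k-1}(I_{k+1}+I_k).$$

By Young's inequality and induction on $k$, for every $\eta>0$ there is a constant $A_\eta$ such that

$$I_k\le\eta I_s+A_\eta I_0\qquad(k<s). \tag{14}$$

Now use Leibniz's rule and $|\nabla^j\chi^l|\lesssim\chi^{l-j}$ for $j\le l$. The first term of (13) contains $\sum_{|\beta|=s}w_\beta\int\zeta|\partial^\beta W|^2\gtrsim I_s^2$. Since $r\le1$, each of its other contributions is $O(I_kI_l)$ for some $k<s$ and $l\le s$. Leibniz's rule also gives $\|V\|_{H^s}\lesssim\sum_{k\le s}I_k$. Taking η small in (14), we conclude that the first term of (13) is at least

$$c\|V\|_{H^s}^2-O(\varepsilon^2)$$

for a constant $c>0$.

*Step 3: the data term.* The map $v\mapsto(\Psi_y(t^*+av)-\Psi_y(t^*))/a$ vanishes at $0$ and is $\sqrt L$-Lipschitz, whatever $a$ and λ are. For $z,z'\in Q$,

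$$\zeta(z')|W(z)-W(z')|\le|V(z)-V(z')|+|\chi^s(z)-\chi^s(z')|\,|W(z)|.$$

Since $s-M/2\ge1/2$, the Sobolev embedding gives $\|V\|_{1/2}\lesssim\|V\|_{H^s}$. Together these facts yield $\|F_y\|_{1/2}\lesssim\varepsilon+\|V\|_{H^s}$.

By (5),

$$\sum_yb_yF_y=p_X(x_0)\,\zeta\,\mathcal E_{x_0}(t^*+aW)/a\ge p_X(x_0)\kappa(x_0)\,\zeta|W|.$$

As $\Delta(r)\le\varepsilon$, the last term of (13) is at least

$$p_X(x_0)\kappa(x_0)\int\zeta|W|-O\big(\varepsilon^2+\varepsilon\|V\|_{H^s}\big).$$

*Step 4: conclusion.* Substituting Steps 2 and 3 into (13) gives

$$\|V\|_{H^s}^2+\int\zeta|W|\lesssim\varepsilon^2+\varepsilon\|V\|_{H^s}.$$

Hence $\|V\|_{H^s}\lesssim\varepsilon$ and $\int_{Q/2}|W|\lesssim\varepsilon^2$. Since $V=W$ on $Q/2$, the Hölder seminorm of $W$ there is $O(\varepsilon)$.

Suppose that $|W|>4^{-s}\varepsilon$ at some point of $Q/2$. Then $|W|\ge4^{-s}\varepsilon/2$ on a part of $Q/2$ whose volume is bounded below independently of ε. This implies $\varepsilon\lesssim\varepsilon^2$, which is false if $\varepsilon_0$ is small enough. Therefore

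$$\sup_Q|W_{r/2}|=4^s\sup_{Q/2}|W|\le\varepsilon.\qquad\square$$

**Lemma 12.** *For each $\varepsilon>0$ there is $r_0\in(0,1]$ such that, with probability tending to one, $\Delta(r)\le\varepsilon$ at all the radii $r=2^{-k}r_0$, $k\ge0$, with $Cr^{2s}\ge1$.*

*Proof.* Partition $Q$ into $n^M$ equal cubes $Q_l$. A function with $\|F\|_{1/2}\le1$ has oscillation $O(n^{-1/2})$ on each of them, so

$$\Delta(r)\le\sum_{y,l}\big|\nu_{y,r}(Q_l)-b_y\operatorname{vol}(Q_l)\big|+O\big(n^{-1/2}p_X(x_0)\big).$$

Fix $n$ so that the last term is at most $\varepsilon/3$. Because $x_0$ is a Lebesgue point, there is $r_0$ such that

$$\sum_{y,l}\big|\mathbb E\nu_{y,r}(Q_l)-b_y\operatorname{vol}(Q_l)\big|\le\varepsilon/3\qquad\text{for all }r\le r_0.$$

The variance of $\nu_{y,r}(Q_l)$ is at most $\mathbb E\nu_{y,r}(Q_l)/(Nr^M)$. By Chebyshev's inequality, the event $\Delta(r)>\varepsilon$ has probability $O_\varepsilon(1/(Nr^M))$. Summing over the radii $2^{-k}r_0\ge C^{-1/(2s)}$ gives $O_\varepsilon(C^{M/(2s)}/N)$, which tends to zero. □

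**Proof of Theorem 6.** Fix $0<\varepsilon\le\varepsilon_0$, and take $r_0$ from Lemma 12. Since $\lambda/C\to0$, we have $C\to\infty$, and (3) gives

$$\sup_Q|W_{r_0}|\le\frac{2\sqrt{C\lambda}+|t^*|}{Cr_0^{2s}}\to0.$$

For large $N$, on the event of Lemma 12, we can therefore apply Lemma 11 successively at $r_0,r_0/2,\dots$, until we reach the first radius $r$ with $Cr^{2s}<1$. At that radius,

$$|\hat f(x_0)-t^*|=Cr^{2s}|W_r(0)|\le\varepsilon.$$

Thus $\hat f(x_0)\to t^*(x_0)$ in probability. The unique largest coordinate of $t^*(x_0)$ is that of the Bayes class, which completes the proof. □
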